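# A short proof of Lin's existence theorem for systems of generalized quasivariational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Lin's existence theorem for systems of generalized quasivariational inclusions. The theorem concerns compact, convex-valued constraint maps with suitable continuity, and closed inclusion maps that are $\{0\}$-quasiconvex-like in the last variable and contain $0$ on the diagonal. Apart from elementary topology, the proof uses only Kakutani's finite-dimensional fixed point theorem. The index set is arbitrary, and only the first of the two unknowns has to lie in a locally convex space. Lin's concavity or $\{0\}$-quasiconvexity assumption in the second unknown is not needed.

**Keywords** Variational inclusion · Kakutani fixed point theorem · Equilibrium problem · Upper (lower) semicontinuous multivalued map

## 1 Introduction

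Variational inclusions go back to Robinson [10], whose generalized equations take the parametric form

$$0\in g(x,y)+Q(x,y),$$

with $g$ single valued and $Q$ multivalued. In 2007, Lin [8] considered systems of inclusions whose constraints move with the unknowns.

Let $I$ be an index set. For $i\in I$, let $X_i$ and $Y_i$ be nonempty convex subsets of topological vector spaces (t.v.s.), and let $Z_i$ be a t.v.s. Write $X=\prod_{i\in I}X_i$ and $Y=\prod_{i\in I}Y_i$. Given multivalued maps $A_i\colon X\times Y\multimap X_i$, $T_i\colon X\multimap Y_i$ and $G_i\colon X\times Y\times Y_i\multimap Z_i$, the problem is the following.

**(SVIP)** Find $(\bar x,\bar y)\in X\times Y$ such that, for every $i\in I$,

$$\bar x_i\in A_i(\bar x,\bar y),\qquad \bar y_i\in T_i(\bar x),\qquad 0\in G_i(\bar x,\bar y,v)\quad\text{for all } v\in T_i(\bar x).$$

Two special cases indicate its scope.

(i) For $G_i(x,y,v)=(-\infty,f_i(x,y,v)]$ with $f_i$ real valued, it is a system of quasiequilibrium problems.

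(ii) If moreover $f_i(x,y,v)=q_i(x,v)-q_i(x,y_i)$, it requires $\bar y_i$ to minimize $q_i(\bar x,\cdot)$ on $T_i(\bar x)$, as in the lower level of a bilevel problem.

The main result of [8], Theorem 3.1 there, is an existence theorem for (SVIP). Its proof forms a solution map for each inclusion and obtains nonempty values from Fan's KKM theorem [3]. It then checks that these maps are upper semicontinuous with closed convex values, and applies Himmelberg's theorem [4] to their product with the $A_i$. Two steps of that argument are not justified in the stated generality (see Remark 3.2).

Later treatments of related systems also rest on infinite-dimensional existence theorems. Yang et al. [13] use a Himmelberg type theorem in $L\Gamma$-spaces, Lin and Ansari [9] use a maximal element theorem for families of maps, and Inoan [5] applies the Kakutani–Fan–Glicksberg theorem to a finite product of solution maps. We know of no earlier complete proof of Lin's theorem in its stated generality.

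In this paper, we express the inclusions by scalar tests. Kakutani's theorem gives a nearly feasible point that passes any prescribed finite set of tests, and a cluster point of such points is a solution. No inclusion is solved separately. Thus the KKM theorem, the solution maps and Himmelberg's theorem all drop out, together with the hypothesis that served to make the solution maps convex valued.

The ingredients are classical. The closest earlier argument is that of Shafer and Sonnenschein [11] for finite-dimensional abstract economies. They maximize an artificial utility and apply Kakutani's theorem to the convex hull of the maximizers. We follow this idea, but replace their distance function by a finite sum of products, so that the utility depends on the unknowns through finitely many real numbers. Lemma 2.1 is a simple relative of Lassonde's theorems on compositions of convex-valued maps [7], and its proof is Kakutani's interpolation argument [6]. Enlarging a map by a neighborhood of zero is the device of Fan [2] and Himmelberg [4]. In locally convex spaces, the redundancy of Lin's concavity hypothesis is to be expected from the theory of abstract economies; see Tan and Yuan [12].

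## 2 Preliminaries

All vector spaces are real and, as in [8], all topological spaces are Hausdorff. We write $\operatorname{co}S$ for the convex hull of $S$. A *polytope* is the convex hull of a nonempty finite subset of a t.v.s. It carries the Euclidean topology and has triangulations of arbitrarily small mesh.

A map $F\colon X\multimap Y$ is *upper semicontinuous* (u.s.c.) if $\{x:F(x)\subseteq O\}$ is open for every open $O\subseteq Y$. It is *lower semicontinuous* (l.s.c.) if $\{x:F(x)\cap O\ne\emptyset\}$ is open for every such $O$, and *continuous* if it is both. It is *closed* if its graph is closed, and *compact* if its range lies in a compact subset of $Y$.

Every subset $Y$ of a t.v.s. is completely regular. In particular, an u.s.c. map $F\colon X\multimap Y$ with closed values is closed, because a point $y\notin F(x)$ and the set $F(x)$ have disjoint neighborhoods.

**Definition 2.1** ([8]) A multivalued map $F$ on a convex set is *$\{0\}$-quasiconvex-like* if, for all $v,v'$ and $\lambda\in[0,1]$, the set $F(\lambda v+(1-\lambda)v')$ is contained in $F(v)$ or in $F(v')$.

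**Theorem 2.1** (Kakutani [6]) *If $P$ is a polytope and $F\colon P\multimap P$ is closed with nonempty convex values, then $p\in F(p)$ for some $p\in P$.*

We use this theorem in the following form.

**Lemma 2.1** *Let $P$ be a polytope and $Y$ a convex subset of a t.v.s. Let $H\colon P\multimap Y$ be closed and compact with nonempty values, and let $\Phi\colon P\times Y\multimap P$ be closed with nonempty convex values. Then there exist $p\in P$ and $y\in\operatorname{co}H(p)$ such that $p\in\Phi(p,y)$.*

*Proof* Triangulate $P$ with mesh less than $1/n$. Choose $h_n(q)\in H(q)$ at each vertex $q$, and extend affinely over each simplex to a continuous function $h_n\colon P\to Y$. Theorem 2.1 gives $p_n\in\Phi(p_n,h_n(p_n))$. With $d=\dim P$, barycentric coordinates in a simplex containing $p_n$ give

$$p_n=\sum_{j=0}^d\lambda_{nj}q_{nj},\qquad h_n(p_n)=\sum_{j=0}^d\lambda_{nj}h_n(q_{nj}).$$

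By compactness, along a subnet we have $p_n\to p$, $\lambda_{nj}\to\lambda_j$ and $h_n(q_{nj})\to w_j\in Y$ for $j=0,\dots,d$. Since $q_{nj}\to p$ and $H$ is closed, $w_j\in H(p)$. Hence $h_n(p_n)\to y:=\sum_j\lambda_jw_j\in\operatorname{co}H(p)$. As $\Phi$ is closed, $p\in\Phi(p,y)$. □

## 3 Existence of a solution of the system of inclusions

We now prove the main result.

**Theorem 3.1** *Let $I$ be any index set. For $i\in I$, let $X_i$ and $Y_i$ be nonempty convex subsets of a locally convex t.v.s. $E_i$ and of an arbitrary t.v.s. $W_i$, respectively, and let $Z_i$ be a t.v.s. Put $X=\prod_iX_i$ and $Y=\prod_iY_i$. Assume, for every $i\in I$, that*

(i) *$A_i\colon X\times Y\multimap X_i$ is compact and u.s.c., with nonempty closed convex values;*

(ii) *$T_i\colon X\multimap Y_i$ is compact and continuous, with nonempty closed convex values;*

(iii) *$G_i\colon X\times Y\times Y_i\multimap Z_i$ is closed;*

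(iv) *for all $(x,y)\in X\times Y$, the map $G_i(x,y,\cdot)$ is $\{0\}$-quasiconvex-like and $0\in G_i(x,y,y_i)$.*

*Then (SVIP) has a solution.*

*Proof* The maps $A=\prod_iA_i$ and $T=\prod_iT_i$ are closed and have nonempty convex values. By Tychonoff's theorem, their ranges lie in compact sets $K\subseteq X$ and $L\subseteq Y$. Put $B_i(x,y)=\{v\in Y_i:0\notin G_i(x,y,v)\}$. By (iv),

$$B_i(x,y)\ \text{ is convex and }\ y_i\notin B_i(x,y).\tag{1}$$

A *test* is a triple $(i,\varphi,\psi)$, with $i\in I$ and continuous functions $\varphi\colon X\times Y\to[0,1]$ and $\psi\colon Y_i\to[0,1]$, such that

$$\varphi(x,y)\,\psi(v)>0\ \Longrightarrow\ v\in B_i(x,y).\tag{2}$$

A point $(x,y)$ *fails* this test if $\varphi(x,y)\psi(v)>0$ for some $v\in T_i(x)$, and *passes* it otherwise. Since $T_i$ is l.s.c., the points passing a given test form a closed set.

By (iii), the graph of $B_i$ is open. So whenever $v\in B_i(x,y)$, complete regularity provides a test $(i,\varphi,\psi)$ with $\varphi(x,y)=\psi(v)=1$. It therefore suffices to find a point with $x\in A(x,y)$ and $y\in T(x)$ that passes every test.

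*Step 1. Given tests $(i_k,\varphi_k,\psi_k)$, $1\le k\le m$, and a closed convex symmetric neighborhood $U$ of $0$ in $\prod_iE_i$, some point $(x,y)$ passes these tests and satisfies*

$$x\in A(x,y)+U,\qquad y\in T(x).\tag{3}$$

For $t\in[0,1]^m$ and $v\in Y_i$, put

$$u_i(t,v)=\sum_{k:\,i_k=i}t_k\psi_k(v),$$

an empty sum being $0$. Let $H_i(x,t)$ be the nonempty set of maximizers of $u_i(t,\cdot)$ on the compact set $T_i(x)$. The map $H_i$ is closed, as in Berge's maximum theorem [1]. Indeed, $T_i$ is closed, and if $u_i(t,w)<u_i(t,v)$ for some $v\in T_i(x)$, then the same is true at all points near $(x,t,w)$, because $u_i$ is continuous and $T_i$ is l.s.c. Hence $H=\prod_iH_i$ is closed, with nonempty values in $L$.

Since $K$ is compact, there is a polytope $Q\subseteq X$ with $K\subseteq Q+U$. Let $P=Q\times[0,1]^m$, and define $\Phi\colon P\times Y\multimap P$ by

$$\Phi(x,t,y)=\bigl[Q\cap(A(x,y)+U)\bigr]\times\bigl\{(\varphi_1(x,y),\dots,\varphi_m(x,y))\bigr\}.$$

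Its values are convex, and they are nonempty because $K\subseteq Q+U$ and $U=-U$. It is closed because $A$ is closed and compact, $U$ is closed, and the $\varphi_k$ are continuous. Lemma 2.1 gives $(x,t)\in P$ and $y\in\operatorname{co}H(x,t)\subseteq T(x)$ such that (3) holds and $t_k=\varphi_k(x,y)$ for all $k$.

Suppose that $(x,y)$ fails the $k$th test, and let $i=i_k$. Then $u_i(t,\cdot)$ has a positive maximum on $T_i(x)$. So each $w\in H_i(x,t)$ satisfies $\varphi_l(x,y)\psi_l(w)>0$ for some $l$ with $i_l=i$. By (2), $H_i(x,t)\subseteq B_i(x,y)$. Since $y_i\in\operatorname{co}H_i(x,t)$, this contradicts (1).

*Step 2. Passage to the limit.* Consider the pairs $\alpha=(\mathcal F,U)$, where $\mathcal F$ is a finite set of tests and $U$ is as above, directed by increasing $\mathcal F$ and decreasing $U$. Let $(x^\alpha,y^\alpha)$ be given by Step 1, and choose $a^\alpha\in A(x^\alpha,y^\alpha)$ with $x^\alpha-a^\alpha\in U$. Along a subnet, $(a^\alpha,y^\alpha)\to(\bar x,\bar y)\in K\times L$. By local convexity the sets $U$ form a base at $0$, so $x^\alpha\to\bar x$ as well.

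Since $A$ and $T$ are closed, $\bar x\in A(\bar x,\bar y)$ and $\bar y\in T(\bar x)$. Each test is eventually passed by $(x^\alpha,y^\alpha)$, and hence is passed by $(\bar x,\bar y)$. □

**Remark 3.1** Theorem 3.1 of [8] has the same conclusion. Besides (i)–(iv), it assumes that $G_i$ has nonempty values and that $y\multimap G_i(x,y,v)$ is concave or $\{0\}$-quasiconvex. It is therefore contained in Theorem 3.1.

**Remark 3.2** The proof above avoids two difficulties in the argument of [8].

(a) Himmelberg's theorem is applied there on $X\times Y$. That theorem requires local convexity, which is not assumed of the $W_i$. In Lemma 2.1 the convex combinations in $Y$ have a fixed number of terms, so continuity of the vector operations is enough.

(b) The $i$th solution set in [8] is a set of coordinates $y_i$, but the condition defining it involves the whole vector $y$. Coordinates found separately need not solve the system together. For example, let $I=\{1,2\}$, let $X$ be a point, and put

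$$Y_i=T_i(x)=[0,1],\qquad G_i(x,y,v)=(-\infty,\;y_i-vy_{3-i}].$$

All hypotheses of [8, Theorem 3.1] hold, and the $i$th inclusion holds for all $v$ exactly when $y_i\ge y_{3-i}$. Every $y_i\in[0,1]$ satisfies this for a suitable value of the other coordinate, yet only the points with $y_1=y_2$ solve the system.

## 4 Applications to equilibrium and optimization problems

We close with two consequences of the kind studied in [8]. Neither requires convexity of the data in $y$.

**Corollary 4.1** *Let the spaces and the maps $A_i$, $T_i$ be as in Theorem 3.1. For $i\in I$, let $f_i\colon X\times Y\times Y_i\to\mathbb R$ be an upper semicontinuous function, quasiconvex in its last variable, with $f_i(x,y,y_i)\ge0$ for all $(x,y)$. Then there exists $(\bar x,\bar y)$ such that, for every $i\in I$, we have $\bar x_i\in A_i(\bar x,\bar y)$, $\bar y_i\in T_i(\bar x)$ and $f_i(\bar x,\bar y,v)\ge0$ for all $v\in T_i(\bar x)$.*

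*Proof* Put $G_i(x,y,v)=(-\infty,f_i(x,y,v)]$. Upper semicontinuity of $f_i$ gives (iii), and the other two assumptions give (iv). □

**Corollary 4.2** *Under the hypotheses of Theorem 3.1, the solution set $M$ of (SVIP) is nonempty and compact. Hence every lower semicontinuous function $h\colon X\times Y\to\mathbb R$ attains its minimum on $M$.*

*Proof* By the proof of Theorem 3.1, $M$ is nonempty and consists of the points with $x\in A(x,y)$ and $y\in T(x)$ that pass every test. These conditions define a closed subset of the compact set $K\times L$. □

## References

1. Berge, C.: Topological Spaces. Oliver and Boyd, Edinburgh (1963)
2. Fan, K.: Fixed-point and minimax theorems in locally convex topological linear spaces. Proc. Natl. Acad. Sci. USA **38**, 121–126 (1952)
3. Fan, K.: A generalization of Tychonoff's fixed point theorem. Math. Ann. **142**, 305–310 (1961)
4. Himmelberg, C.J.: Fixed points of compact multifunctions. J. Math. Anal. Appl. **38**, 205–207 (1972)
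5. Inoan, D.: Factorization of quasi-variational relations systems. arXiv:1306.0143 (2013)
6. Kakutani, S.: A generalization of Brouwer's fixed point theorem. Duke Math. J. **8**, 457–459 (1941)
7. Lassonde, M.: Fixed points for Kakutani factorizable multifunctions. J. Math. Anal. Appl. **152**, 46–60 (1990)
8. Lin, L.J.: Systems of generalized quasivariational inclusions problems with applications to variational analysis and optimization problems. J. Global Optim. **38**, 21–39 (2007)
9. Lin, L.J., Ansari, Q.H.: Systems of quasi-variational relations with applications. Nonlinear Anal. **72**, 1210–1220 (2010)
10. Robinson, S.M.: Generalized equations and their solutions, part I: basic theory. Math. Program. Study **10**, 128–141 (1979)
11. Shafer, W., Sonnenschein, H.: Equilibrium in abstract economies without ordered preferences. J. Math. Econom. **2**, 345–348 (1975)
12. Tan, K.K., Yuan, X.Z.: Approximation method and equilibria of abstract economies. Proc. Amer. Math. Soc. **122**, 503–510 (1994)
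13. Yang, M.G., Xu, J.P., Huang, N.J.: Systems of generalized quasivariational inclusion problems with applications in $L\Gamma$-spaces. Fixed Point Theory Appl. **2011**, Article ID 561573 (2011)
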